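# Transfer Learning for High-dimensional Quantile Regression with Random Contrasts via Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether source–target contrasts that point in independent random directions average out in sparse quantile regression, as they do in mean regression. They do not. If the contrasts are isotropic Gaussian with a common unknown mean squared length at most $\sigma^2\le1$, pooling acts as convolution smoothing with an unknown bandwidth. We undo this convolution on the sources and use the target only to choose that bandwidth. Consider bounded sub-Gaussian designs, a bounded $s$-sparse target vector in $\mathbb R^p$, and regular error densities that are $\alpha$-Hölder in mean square, $\alpha\ge1$. With $n_0$ target observations and $N$ source observations (at most $p$ per source, polynomially many in total), the squared error is at most of order
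$$\frac{s\log p}{N}+\Big\{\frac{\sigma^2}{\log(eN/(s\log p))}\Big\}^{\alpha+1}+\frac{\log(1+n_0\sigma^4)}{n_0}.$$
When $p$ is large relative to $s$ and the source sizes, the better of this estimator and a target-only fit is minimax optimal up to the logarithm in the last term. In that regime, transferring the pooled coefficient vector alone cannot beat $\min\{\sigma^4,s\log p/n_0\}$.

## 1 Introduction

A small study can often be supplemented by many others that record the same variables in different tissues, hospitals or markets. None of these sources has exactly the regression coefficients of the target. If the discrepancies have unrelated causes, however, one expects them to cancel when many sources are combined. This paper examines that expectation for high-dimensional quantile regression (QR).

Transfer learning for sparse regression usually has two steps: fit the pooled data, then correct the fit by an $\ell_1$-penalized regression on the target (Li et al., 2022; Tian and Feng, 2023). Zhang and Zhu (2022) carried out both steps for QR with the convolution-smoothed loss of Fernandes et al. (2021) and Tan et al. (2022). Huang et al. (2022) used the unsmoothed loss. Bai et al. (2024) removed the need for similar Hessians and proved a minimax lower bound. For linear regression, He et al. (2024) considered diverse sources, whose contrasts have a small average. All these bounds on the squared error pay at least $\min\{\eta^2,\eta\sqrt{\log p/n}\}$ for heterogeneity, where $\eta$ is the $\ell_1$-norm of a contrast and $n$ is the size of one study.

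We observe a target study ($k=0$) and $K$ sources following
$$y_i^{(k)}=(x_i^{(k)})^\top w^{(k)}+\epsilon_i^{(k)},\qquad \mathbb P(\epsilon_i^{(k)}\le0\mid x_i^{(k)})=\tau,\qquad i=1,\dots,n_k. \tag{1}$$
The pairs $(x_i^{(k)},\epsilon_i^{(k)})$ are independent, and identically distributed within each study. The target vector $\beta=w^{(0)}\in\mathbb R^p$ is $s$-sparse, and the contrasts are $\delta^{(k)}=\beta-w^{(k)}$.

Our question comes from the simulations of Zhang and Zhu. Each transferable source there has a contrast with random signs on 200 random coordinates out of 500, and $\eta$ lies between 5 and 30. Their theorem predicts a gain for $\eta\ll s\sqrt{\log p/n_0}\approx3.3$, yet the observed gains are large. This suggests that cancellation among the contrasts matters more than their $\ell_1$-norm. *How far can such cancellation go, and what is left for the target to correct?*

We answer this for independent contrasts $\delta^{(k)}\sim N(0,\theta^*I_p/p)$ with unknown $\theta^*\le\sigma^2\le1$. When $\theta^*=\sigma^2$ we have $\eta\asymp\sigma\sqrt p$, so for studies of size at most $p$ the bounds above are never of smaller order than $\sigma^2$. Under the conditions of Section 3, our contributions are threefold.

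1. Pooling is itself a convolution smoothing, with a bandwidth that the analyst does not choose. An estimator that sees the sources only through their population pooled coefficient has worst-case squared error at least of order $\min\{\sigma^4,s\log p/n_0\}$ (Proposition 1).
2. Although this bias may affect all $s$ active coefficients, one unknown number governs it. We transfer a one-parameter family of deconvolved fits and let the target pick one. This gives the rate in the abstract, in which the term involving $n_0$ contains neither $s$ nor $p$ (Theorems 1 and 2). No similarity of designs or error laws is needed. The bound extends, with one additional term, to contrasts with independent bounded symmetric coordinates.
3. If $\sum_{k\ge1}n_k^2\lesssim pn_0$, all three terms of the rate are necessary, up to one logarithm, whenever the target alone does not do better (Theorem 3).

Several tools come from the literature on measurement error. That Gaussian perturbation of a coefficient vector smooths a sign-based score is the induced smoothing identity of Brown and Wang (2005). Deconvolution kernels are due to Stefanski and Carroll (1990), and extrapolation to a negative noise variance is the idea of Cook and Stefanski (1994). Wang et al. (2012) corrected a smoothed check loss for covariate error, and Hausman et al. (2021) studied response error in fixed dimension. Logarithmic rates and oscillating alternatives for Gaussian deconvolution go back to Fan (1991, 1992); see Hall and Lahiri (2008) for quantiles and Butucea and Matias (2005) for an unknown noise level. Here the noise comes from high-dimensional contrasts shared within each source, and the only clean sample may be far too small to estimate $\beta$. To our knowledge, the rate for this problem is new.

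Section 2 describes the method, Section 3 states the guarantees, and Section 4 discusses what remains open. Proofs are in the appendices.

Throughout,
$$N=\sum_{k=1}^Kn_k,\qquad \pi_k=\frac{n_k}N,\qquad r=\frac{s\log p}N,\qquad \Lambda=\log\frac er,\qquad \kappa(x)=\frac{\|x\|_2^2}p .$$
We write $F_k(\cdot\mid x)$ and $f_k(\cdot\mid x)$ for the conditional distribution function and density of $\epsilon^{(k)}$, often omitting $x$. The $N(0,a)$ density is $\phi_a$, with $\phi_0$ the point mass at zero. For an integrable $D$, put $\bar D(u)=\int_{-\infty}^uD$. For $\alpha\ge1$ and $\ell=\lceil\alpha\rceil-1$, let $\|f\|_{(\alpha)}$ be the larger of the Lipschitz constant of $f$ and the $(\alpha-\ell)$-Hölder constant of $f^{(\ell)}$. The constants $c,C$, and those implicit in $\lesssim$, depend only on $\tau$, $\alpha$, the radius $R$ below and the constants in the conditions.

## 2 Methodology

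### 2.1 Pooling as convolution smoothing

Let $\rho_\tau(u)=u\{\tau-\mathbf 1(u\le0)\}$. Smoothed QR replaces $\rho_\tau$ by its convolution with an even kernel $D$ of integral one. The gradient of the resulting loss at $b$ is $x\{\bar D(x^\top b-y)-\tau\}$.

For a Gaussian contrast, $x^\top\delta^{(k)}$ has conditional law $N(0,\theta^*\kappa(x))$ given $x$. Hence an observation from source $k$ satisfies
$$\mathbb E\{\bar D(x^\top b-y)\mid x\}=(F_k*\phi_{\theta^*\kappa(x)}*D)\big(x^\top(b-\beta)\big). \tag{2}$$
Take the Gaussian kernel $D=\phi_{h^2}$ and suppose $\kappa(x)=1$. Then smoothing at bandwidth $h$ in a source with a random contrast has the same expected score as smoothing at bandwidth $\sqrt{h^2+\theta^*}$ in a source with no contrast. The effective bandwidth stays at least $\sqrt{\theta^*}$ however small $h$ is and however many sources there are. Least squares has no such problem, because convolution with a centered law preserves the mean.

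### 2.2 Deconvolved two-step QR transfer

Identity (2) calls for a negative squared bandwidth, which is possible after a frequency cutoff. Fix an even $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $a\ge0$ and $h>0$, let
$$D_{a,h}(u)=\frac1{2\pi}\int e^{-itu}\varphi(ht)e^{at^2/2}\,dt .$$
This is a real, even Schwartz function of integral one, and
$$D_{a,h}*\phi_{a'}=D_{0,h}*\phi_{a'-a}\qquad(a'\ge a). \tag{3}$$
For a trial value $\theta$ of $\theta^*$, define the pooled source score
$$\widehat S_{\theta,h}(b)=\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}x_i^{(k)}\Big\{\bar D_{\theta\kappa(x_i^{(k)}),h}\big((x_i^{(k)})^\top b-y_i^{(k)}\big)-\tau\Big\}.$$

The kernel takes negative values, so the loss is not convex. We use iterative hard thresholding with a relaxed sparsity level, as in Jain et al. (2014). Let $H_{\bar s}$ keep the $\bar s$ entries of largest absolute value, and let $\Pi_R$ be the projection onto the Euclidean ball of radius $R$.

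> **Algorithm 1 (Trans-DQR).**
>
> **Input:** target and source data, a finite grid $\mathcal G$ of pairs $(\theta,h)$, and tuning parameters $\bar s,R,\zeta,T$.
>
> 1. **Transferring.** For each $(\theta,h)\in\mathcal G$, start at $b^{0}=0$ and iterate
> $$b^{t+1}=\Pi_R H_{\bar s}\big(b^t-\zeta\widehat S_{\theta,h}(b^t)\big).$$
> Set $\hat b_{\theta,h}=b^T$.
> 2. **Debiasing.** Choose $(\hat\theta,\hat h)\in\mathcal G$ to minimize $\sum_{i=1}^{n_0}\rho_\tau\big(y_i^{(0)}-(x_i^{(0)})^\top\hat b_{\theta,h}\big)$.
>
> **Output:** $\hat\beta=\hat b_{\hat\theta,\hat h}$.

With the tuning of Theorem 2, the algorithm evaluates the score $O(\sqrt{n_0}\log N)$ times.

## 3 Theoretical Guarantees

### 3.1 Estimation error of Trans-DQR

**Condition 1.** For $k=0,\dots,K$, almost surely $f_k(\cdot\mid x)\le f_u$ on $\mathbb R$ and $f_k(\cdot\mid x)\ge f_l>0$ on $[-b_0,b_0]$. Moreover, $\mathbb E\|f_k(\cdot\mid x^{(k)})\|_{(\alpha)}^2\le l_0^2$ for a fixed $\alpha\ge1$.

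**Condition 2.** For $k=0,\dots,K$, we have $\|x^{(k)}\|_\infty\le B$, and $\mathbb P(|u^\top x^{(k)}|\ge v_1t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$. The eigenvalues of $\mathbb E\,x^{(k)}(x^{(k)})^\top$ lie in $[\gamma_0,\gamma_1]$, where $\gamma_0>0$.

**Condition 3.** The contrasts are $\delta_j^{(k)}=\sqrt{\theta^*/p}\,\xi_{kj}$ with $0\le\theta^*\le\sigma^2\le1$. The $\xi_{kj}$ are independent of each other and of all covariates and errors. Either (a) they are standard normal, or (b) they are symmetric, have variance one and are bounded by $B$.

**Condition 4.** We have $p\ge3$, $\max_{k\ge1}n_k\le p$ and $\max\{n_0,s\log p\}\le N\le p^{c_0}$ for a constant $c_0$.

**Remark 1.** For $\alpha=1$, Condition 1 is implied by the density condition of Zhang and Zhu (2022). Designs and error laws may differ between studies, and the errors need no moments. Condition 3(b) includes random signs on an independently selected constant fraction of the coordinates. The target may have any size from $1$ to $N$.

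Define the cutoff bias
$$\mathcal B(h)=\max_{k\ge1}\big(\mathbb E\|F_k*D_{0,h}-F_k\|_\infty^2\big)^{1/2}.$$
Let $\mathcal C(h)=0$ under Condition 3(a) and $\mathcal C(h)=\theta^{*2}/(ph^4)$ under Condition 3(b). All risks below include the expectation over the contrasts.

**Theorem 1.** *Assume Conditions 1–4, $\|\beta\|_0\le s$ and $\|\beta\|_2\le R$. Run Algorithm 1 with $\mathcal G\subset[0,1]\times[1/N,\infty)$, $\zeta=1/(f_u\gamma_1)$, $\bar s=\min\{p,\lceil C_1s\rceil\}$ and $T=\lceil C_1\log(eN)\rceil$, where $C_1$ is a sufficiently large constant. Then, for every $(\theta,h)\in\mathcal G$ with $\theta\le\theta^*$,*
$$\mathbb E\|\hat\beta-\beta\|_2^2\lesssim r+r(h+\theta^*+r)e^{6B^2\theta/h^2}+\mathcal B(h)^2+\mathcal C(h)^2+(\theta^*-\theta)^2+\frac{\log|\mathcal G|}{n_0}.$$

**Theorem 2.** *In the setting of Theorem 1, take*
$$h_*^2=\max\Big\{\frac{12(\alpha+1)B^2\sigma^2}{\Lambda},\frac1{\sqrt N}\Big\},\qquad \mathcal G=\Big\{\Big(\frac j{\sqrt{n_0}},h_*\Big):j=0,\dots,\lfloor\sigma^2\sqrt{n_0}\rfloor\Big\}.$$
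*Under Condition 3(a),*
$$\mathbb E\|\hat\beta-\beta\|_2^2\lesssim r+\Big(\frac{\sigma^2}\Lambda\Big)^{\alpha+1}+\frac{\log(1+n_0\sigma^4)}{n_0}. \tag{4}$$
*Under Condition 3(b), the same bound holds with $\Lambda^4/p^2$ added.*

**Remark 2.** Knowledge of $\sigma$ and $\alpha$ is not essential. The proof of Theorem 2 works for any $h\in[h_*,2h_*]$. For large $N$ one may therefore use all multiples of $n_0^{-1/2}$ in $[0,1]$ for $\theta$, and all powers of two in $[1/N,N]$ for $h$. The last term of (4) then becomes $\log(n_0\log N)/n_0$.

**Remark 3.** Smoother errors give polynomial rates even for constant $\sigma$. Suppose that each conditional source error law is the convolution of some law with $N(0,\varsigma^2)$, for a fixed $\varsigma>0$. Fourier inversion gives
$$\mathcal B(h)\le\int_{1/h}^\infty t^{-1}e^{-\varsigma^2t^2/2}dt\le(h/\varsigma)^2e^{-\varsigma^2/(2h^2)}.$$
For large $N$, take $h^2=(\varsigma^2+6B^2\sigma^2)/\Lambda$ in Theorem 1. The first two terms of (4) are then replaced by $r^{\varsigma^2/(\varsigma^2+6B^2\sigma^2)}$, with a constant depending on $\varsigma$.

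### 3.2 Lower bounds

Let $\mathcal P$ be the class of models (1) that satisfy Conditions 1, 2 and 3(a) with $\|\beta\|_0\le s$ and $\|\beta\|_2\le R$. Its minimax risk is
$$\mathfrak R=\inf_{\tilde\beta}\sup_{\mathcal P}\mathbb E\|\tilde\beta-\beta\|_2^2 .$$
Let $z_\tau$ be the standard normal $\tau$-quantile, let $f_\circ(u)=\phi_1(u+z_\tau)$, and let $F_\circ$ be the corresponding distribution function. The next condition makes room in $\mathcal P$ for normal errors and $\pm1$ covariates.

**Condition 5.** We have $B,v_1,R\ge1$ and $\gamma_0\le1\le\gamma_1$, and the three inequalities of Condition 1 are strict for $f_\circ$. In addition, $s\le p^{c_1}$ for a constant $c_1<1$, $\max_{k\ge1}n_k\le c_2p$ for a sufficiently small absolute constant $c_2$, and $p$ exceeds a sufficiently large constant.

**Theorem 3.** *Under Conditions 4 and 5,*
$$\mathfrak R\gtrsim\min\Big[\frac{s\log p}{n_0},\ r+\Big(\frac{\sigma^2}\Lambda\Big)^{\alpha+1}+\min\Big\{\sigma^4,\frac1{n_0},\frac p{\sum_{k\ge1}n_k^2}\Big\}\Big]$$
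*and*
$$\mathfrak R\lesssim\min\Big[\frac{s\log p}{n_0},\ r+\Big(\frac{\sigma^2}\Lambda\Big)^{\alpha+1}+\frac{\log(1+n_0\sigma^4)}{n_0}\Big].$$

**Remark 4.** If $\sum_{k\ge1}n_k^2\lesssim pn_0$, the two bounds differ only by a factor $\log(2+n_0\sigma^4)$ in the last term. If also $n_0\sigma^4\le1$, then $\mathfrak R\asymp r+\sigma^4$. If the Hölder bound in Condition 1 is required uniformly in $x$, the lower bound holds with $(\sigma^2/\Lambda)^{\alpha+1}$ divided by $\Lambda$; see the end of Step 2 of the proof.

We finally consider what must be transferred. Fix a smoothing kernel that is a probability density, let $V$ be an independent draw from it, and let $h\in[0,1]$. The population pooled coefficient $w_h$ solves
$$\sum_{k=0}^Kn_k\,\mathbb E\Big[x^{(k)}\big\{\mathbf 1\big(y^{(k)}+hV\le(x^{(k)})^\top w\big)-\tau\big\}\Big]=0. \tag{5}$$
For $h=0$, this is the equation by which Zhang and Zhu define their common component, averaged over the contrasts.

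**Proposition 1.** *Under Conditions 4 and 5, there is a subclass of $\mathcal P$ on which (5) has the unique solution $w_h=0$, and on which every function of $w_h$ and the target sample has maximal risk at least $c\min\{\sigma^4,s\log p/n_0\}$. The constant may depend on the kernel. The errors in this subclass satisfy the assumption of Remark 3 with $\varsigma^2=1/4$.*

**Remark 5.** Keep Conditions 4 and 5, fix $\sigma>0$, and let $n_0\to\infty$ and $r\to0$ with $n_0\le s\log p$ and $\sum_{k\ge1}n_k^2\le p$. No estimator based on the sources alone is uniformly consistent, by Theorem 3 with $n_0=1$. Neither is any estimator based on the target and the pooled coefficient, by Proposition 1. Trans-DQR is uniformly consistent, by (4).

## 4 Discussion

With isotropic random contrasts of a common size, the main cost of heterogeneity in QR is a smoothing bias. The sources determine how the fit changes with the amount of smoothing, and the target determines how much of it to remove. What remains is the part of the error distribution that the convolution has made unrecoverable.

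Two gaps remain in our bounds. One is the logarithm in the last term of (4). The other concerns $\sum_{k\ge1}n_k^2\gg pn_0$, where the lower bound leaves room for estimating $\theta^*$ from correlations within sources. We have not treated unequal contrast variances or an unknown anisotropic covariance, and we have not studied the method numerically.

## Appendix A: Proofs of the upper bounds

In Sections A.1 and A.2, fix $(\theta,h)$ with $\theta\le\theta^*$ and $h\ge1/N$. Put $A=\exp(3B^2\theta/h^2)$, $\widehat S=\widehat S_{\theta,h}$ and $S=\mathbb E\widehat S$, and write $\Delta=b-\beta$. Since $\|\hat\beta-\beta\|_2\le2R$, we may assume that $\mathcal C(h)$ is below a small constant.

### A.1 Four lemmas

**Lemma 1.** *For $0\le a\le B^2\theta$,*
$$\int|D_{a,h}|\le CA,\qquad\|D_{a,h}\|_\infty\le\frac{CA}h,\qquad\int\{\bar D_{a,h}(u)-\mathbf 1(u\ge0)\}^2du\le ChA^2 .$$
*Moreover, $\mathcal B(h)\le Ch^{\alpha+1}$.*

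*Proof.* We have $D_{a,h}(u)=h^{-1}D(u/h)$, where $D=D_{a',1}$ and $a'=a/h^2$. The Fourier transform of $D$ and its derivative are supported on $[-2,2]$ and bounded by $C(1+a')e^{2a'}\le CA$. Thus $\|D\|_\infty\le CA$ and, by Plancherel's identity, $\int(1+u^2)D^2\le CA^2$.

The first bound now follows from the Cauchy–Schwarz inequality. The third follows from symmetry and Hardy's inequality $\int_0^\infty(\int_u^\infty D)^2du\le4\int_0^\infty u^2D^2$.

All moments of $D_{0,1}$ of positive integer order vanish, because $\varphi$ is constant near zero. Taylor expansion of $F_k$ to order $\lceil\alpha\rceil$ therefore gives
$$\|F_k*D_{0,h}-F_k\|_\infty\le\|f_k\|_{(\alpha)}h^{\alpha+1}\int|u|^{\alpha+1}|D_{0,1}(u)|\,du .\qquad\square$$

**Lemma 2.** *Let $M_k(\Delta)=\mathbb E\{xx^\top\int_0^1f_k(tx^\top\Delta)\,dt\}$ with $x=x^{(k)}$, so that $\mathbb E[x\{F_k(x^\top\Delta)-\tau\}]=M_k(\Delta)\Delta$. There is a constant $\mu>0$ such that $\mu I\preceq M_k(\Delta)\preceq\zeta^{-1}I$ for all $k$ and all $\|\Delta\|_2\le2R$.*

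*Proof.* The upper bound is immediate. The inner integral is at least $f_l/q$, where $q=1+|x^\top\Delta|/b_0$. For a unit vector $u$,
$$\gamma_0^2\le\{\mathbb E(u^\top x)^2\}^2\le\mathbb E\{(u^\top x)^2/q\}\;\mathbb E\{(u^\top x)^2q\}.$$
The last factor is bounded by Condition 2. $\square$

Put $M=\sum_{k\ge1}\pi_kM_k$.

**Lemma 3.** $\sup_b\|S(b)-M(\Delta)\Delta\|_2\le C\{\mathcal B(h)+\theta^*-\theta+\mathcal C(h)\}$.

*Proof.* Write $\kappa=\kappa(x)\le B^2$. Under Condition 3(a), identities (2) and (3) give
$$\mathbb E\{\bar D_{\theta\kappa,h}(x^\top b-y)\mid x\}=(F_k*D_{0,h}*\phi_{(\theta^*-\theta)\kappa})(x^\top\Delta).$$
This differs from $F_k(x^\top\Delta)$ by at most
$$\|F_k*D_{0,h}-F_k\|_\infty+\tfrac12\|f_k\|_{(\alpha)}B^2(\theta^*-\theta).$$
The claim follows because $\|\mathbb E\,xg(x)\|_2^2\le\gamma_1\mathbb Eg(x)^2$ for any function $g$.

Under Condition 3(b), let $\chi$ be the characteristic function of $x^\top\delta^{(k)}$ given $x$. For $|a|\le1/B$ we have $\log\mathbb E\cos(a\xi_{kj})=-a^2/2+O(a^4)$. Since $\mathcal C(h)$ is small, this applies to $a=tx_j\sqrt{\theta^*/p}$ whenever $|t|\le2/h$. Summing over $j$ gives
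$$\chi(t)=e^{-\theta^*\kappa t^2/2}\{1+O(\theta^{*2}t^4/p)\}.$$
By Fourier inversion, the conditional expectation above differs from its Gaussian value by at most
$$\frac1{2\pi}\int_{|t|\le2/h}e^{\theta\kappa t^2/2}\big|\chi(t)-e^{-\theta^*\kappa t^2/2}\big|\frac{dt}{|t|}\le C\,\mathcal C(h).\qquad\square$$

**Lemma 4.** *Let $\Xi$ be the supremum of $|u^\top\{\widehat S(b)-S(b)\}|$ over $\|b\|_0\le\bar s$, $\|b\|_2\le R$, $\|u\|_0\le2\bar s$ and $\|u\|_2=1$. Then $\mathbb E\,\Xi^2\lesssim r+r(h+\theta^*+r)A^2$.*

*Proof.* Fix $(u,b)$ and let $g(\xi)=\mathbb E\{u^\top\widehat S(b)\mid\xi\}$.

*Sampling noise.* Given $\xi$, the variable $u^\top\widehat S(b)$ is an average of $N$ independent terms $(u^\top x)\psi$, where $\psi=\bar D_{\theta\kappa,h}(x^\top b-y)-\tau$. By Lemma 1 and $f_k\le f_u$,
$$|\psi|\le CA,\qquad\mathbb E(\psi^2\mid x,\xi)\le C(1+hA^2).$$
Hence $\mathbb E\{|(u^\top x)\psi|^j\mid\xi\}\le j!\,C(1+hA^2)(CA)^{j-2}$ for $j\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
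$$|u^\top\widehat S(b)-g(\xi)|\le C\sqrt{(1+hA^2)t/N}+CAt/N. \tag{6}$$

*Noise from the contrasts.* We have
$$g(\xi)=\sum_{k\ge1}\pi_k\,\mathbb E\Big[u^\top x\,\big\{(F_k*D_{\theta\kappa,h})\big(x^\top(\Delta+\delta^{(k)})\big)-\tau\big\}\Bigm|\xi\Big],$$
with $x=x^{(k)}$ in the $k$th term. The first two derivatives of $F_k*D_{\theta\kappa,h}$ are bounded by $CA$ and $CA\|f_k\|_{(\alpha)}$. Since $\sum_k\pi_k^2\le p/N$,
$$\|\nabla g\|_2^2\le\frac{CA^2\theta^*}p\sum_k\pi_k^2\le\frac{CA^2\theta^*}N,\qquad\Big|\frac{\partial^2g}{\partial\xi_{kj}^2}\Big|\le\frac{CA\pi_k\theta^*}p .$$
In case (a), Gaussian concentration gives, with probability at least $1-2e^{-t}$,
$$|g(\xi)-\mathbb Eg(\xi)|\le CA\sqrt{\theta^*t/N}. \tag{7}$$

In case (b), changing $\xi_{kj}$ within $[-B,B]$ changes $g$ by at most $2B|\partial g(\xi)/\partial\xi_{kj}|+CA\pi_k\theta^*/p$. The squares of these bounds sum to at most $CA^2\theta^*/N$ at every $\xi$. We now use Theorem 6.7 of Boucheron et al. (2013): if a function $g$ of independent variables satisfies $\sum_i(g-\inf_{\xi_i}g)^2\le v$, then $\mathbb P(g-\mathbb Eg>z)\le e^{-z^2/(2v)}$. Applied to $g$ and $-g$, it gives (7) again.

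*Uniformity.* On each support of size $\bar s$, the functions $u^\top\widehat S$ and $u^\top S$ are Lipschitz with constant $C\bar sA/h\le CApN$. Take a $(pN^2)^{-1}$-net for $b$ and a $1/2$-net for $u$ on each support. Then $\Xi$ is at most $CA/N$ plus twice the maximum over the nets. By Condition 4, the nets contain at most $e^{Cs\log p}$ pairs. A union bound in (6) and (7), followed by integration of the tail, completes the proof. $\square$

### A.2 Proof of Theorem 1

*Transferring step.* Let $J$ be the support of $\beta$, and let $I$ be the set kept by $H_{\bar s}$ when it is applied to a vector $z$. Suppose $\bar s<p$. No entry of $z$ on $J\setminus I$ is larger in absolute value than any entry on $I\setminus J$, so
$$\|z_{J\setminus I}\|_2^2\le\frac s{\bar s-s}\|(z-\beta)_{I\setminus J}\|_2^2 .$$
Also $H_{\bar s}(z)-\beta=(z-\beta)_{I\cup J}-z_{J\setminus I}$. For $C_1\ge1+(\zeta\mu)^{-2}$ it follows that
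$$\|H_{\bar s}(z)-\beta\|_2\le(1+\zeta\mu)\|(z-\beta)_{I\cup J}\|_2 .$$
This inequality is trivial if $\bar s=p$.

Now take $z=b^t-\zeta\widehat S(b^t)$ and $\Delta_t=b^t-\beta$, so that
$$z-\beta=\{I_p-\zeta M(\Delta_t)\}\Delta_t-\zeta\{S(b^t)-M(\Delta_t)\Delta_t\}-\zeta\{\widehat S(b^t)-S(b^t)\}.$$
The projection $\Pi_R$ preserves sparsity and does not increase the distance to $\beta$. Lemmas 2 and 3 and the definition of $\Xi$ give
$$\|\Delta_{t+1}\|_2\le(1-\zeta^2\mu^2)\|\Delta_t\|_2+C\{\Xi+\mathcal B(h)+\mathcal C(h)+\theta^*-\theta\}.$$
After $T$ steps the initial error contributes at most $R/\sqrt N$. By Lemma 4, $\mathbb E\|\hat b_{\theta,h}-\beta\|_2^2$ satisfies the bound of the theorem without its last term. This finishes the proof if $|\mathcal G|=1$.

*Debiasing step.* Condition on the sources. Let $Q_n(b)$ be the target average of $\rho_\tau(y-x^\top b)-\rho_\tau(y-x^\top\beta)$, and let $Q=\mathbb EQ_n$. Since $Q(b)=\int_0^1t\,\Delta^\top M_0(t\Delta)\Delta\,dt$, Lemma 2 gives
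$$\frac\mu2\|\Delta\|_2^2\le Q(b)\le\frac1{2\zeta}\|\Delta\|_2^2\qquad(\|b\|_2\le R).$$

Let $W$ be the maximum of $|Q_n(b)-Q(b)|/\|\Delta\|_2$ over the candidates, with $0/0=0$. Each loss difference is at most $|x^\top\Delta|$ in absolute value and is therefore sub-Gaussian. Hence $\mathbb EW^2\lesssim\log(2|\mathcal G|)/n_0$. The inequality $Q_n(\hat\beta)\le Q_n(\hat b_{\theta,h})$ implies
$$\frac\mu2\|\hat\beta-\beta\|_2^2\le\frac1{2\zeta}\|\hat b_{\theta,h}-\beta\|_2^2+W\big(\|\hat\beta-\beta\|_2+\|\hat b_{\theta,h}-\beta\|_2\big).$$
Thus $\|\hat\beta-\beta\|_2^2\lesssim\|\hat b_{\theta,h}-\beta\|_2^2+W^2$. Taking expectations proves the theorem. $\square$

### A.3 Proof of Theorem 2 and of the upper bound in Theorem 3

Let $\theta$ be the largest grid value not exceeding $\theta^*$, and let $h=h_*$. Both $(\theta^*-\theta)^2\le\min\{\sigma^4,1/n_0\}$ and $\log|\mathcal G|/n_0$ are at most $C\log(1+n_0\sigma^4)/n_0$.

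Put $m=2\alpha+2$. The choice of $h$ gives $A^2\le(e/r)^{1/m}$ and $\theta^*\lesssim h^2\Lambda\lesssim h^2r^{-1/m}$. By Young's inequality,
$$r(h+\theta^*+r)A^2\lesssim hr^{1-1/m}+h^2r^{1-2/m}+r\lesssim h^m+r .$$
Moreover, $\mathcal B(h)^2\lesssim h^m\lesssim(\sigma^2/\Lambda)^{\alpha+1}+1/N$ and $\mathcal C(h)\lesssim\Lambda^2/p$. Theorem 2 now follows from Theorem 1.

It remains to show that $\mathfrak R\lesssim s\log p/n_0$. If $s\log p>n_0$, use the zero estimator. Otherwise, run the transferring step on the target alone with $\theta=0$ and $h=n_0^{-1/4}$. The argument of Section A.2 applies with $N=n_0$ and $\theta^*=0$, because the restriction $n_k\le p$ was used only for (7). $\square$

## Appendix B: Proofs of the lower bounds

Unless stated otherwise, all covariates have independent uniform $\pm1$ coordinates, so that $\kappa(x)=1$. Target errors always have distribution function $F_\circ$. Let $X_k$ be the design matrix of source $k$, and put $\Gamma_k=X_kX_k^\top/p$. Given the designs, $X_k\delta^{(k)}\sim N(0,\theta^*\Gamma_k)$. We may assume $\sigma>0$, since only Step 1 below is needed when $\sigma=0$.

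### B.1 Two tools

By the Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a set $\mathcal U$ of vectors $s^{-1/2}\mathbf 1_J$ with $|J|=s$, pairwise squared distances at least $1/2$, and $\log|\mathcal U|\ge cs\log(p/s)\gtrsim s\log p$.

**Lemma 5.** *Let $P_u$, $u\in\mathcal U$, be models with $\beta=\nu u$. Suppose that they and a reference law $P_\circ$ have the same design distribution. Let $\mathcal E$ be an event determined by the designs, with $\mathbb P(\mathcal E)\ge1/2$. Let $\mathrm{KL}_u$ be the Kullback–Leibler divergence of $P_u$ from $P_\circ$ given the designs. If $\max_u\mathbb E(\mathrm{KL}_u\mathbf 1_{\mathcal E})\le\frac18\log|\mathcal U|$, then every estimator has maximal risk at least $\nu^2/32$.*

*Proof.* Apply Fano's inequality conditionally on the designs and integrate over $\mathcal E$. For large $p$, the average probability of misidentifying $u$ is at least $1/2-1/8-\log2/\log|\mathcal U|\ge1/4$. The nearest-point rule errs only if the squared estimation error is at least $\nu^2/8$. $\square$

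**Lemma 6.** *Let $\Omega(y)=y^2e^{-y^2}$ and $G_t=F_\circ+t\Omega$. There is a constant $t_0>0$ such that the following holds for $|t|\le t_0$. The function $G_t$ is the distribution function of the convolution of some law with $N(0,1/4)$, it satisfies $G_t(0)=\tau$, and its density satisfies Condition 1 strictly.*

*Proof.* The function $\Omega'$ is a polynomial times $\phi_{1/2}$ and has integral zero. Thus $\Omega'=L\phi_{1/2}$, where $L$ is a linear combination of derivatives of positive order. Therefore
$$G_t'=\{\phi_{3/4}(\cdot+z_\tau)+tL\phi_{1/4}\}*\phi_{1/4}.$$
Since $L\phi_{1/4}$ is a polynomial times $e^{-2y^2}$, the function in braces is a probability density for small $|t|$. The remaining claims follow from $\Omega(0)=0$, the boundedness of each derivative of $\Omega$, and Condition 5. $\square$

### B.2 Proof of the lower bound in Theorem 3

We prove three lower bounds. Their maximum is at least a constant times the stated expression.

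**Step 1: $\mathfrak R\gtrsim r$.** Take $\theta^*=0$, errors with law $F_\circ$ in all studies, and $\beta=\nu u$. Let $P_\circ$ be the model with $\beta=0$. The expected divergence is $(N+n_0)\nu^2/2\le N\nu^2$. Lemma 5 applies with $\nu=c\sqrt r$.

**Step 2: $\mathfrak R\gtrsim\min\{(\sigma^2/\Lambda)^{\alpha+1},s\log p/n_0\}$.** Take $\theta^*=\sigma^2$ and put
$$h^2=\frac{\sigma^2}{6\Lambda},\qquad\nu=c_4\min\Big\{h^{\alpha+1},\sqrt{\frac{s\log p}{n_0}}\Big\},\qquad\omega(y)=e^{-y^2}\cos(y/h).$$
Here $0<c_4\le c_3/2$ are small constants, and $h\le1$. Let $\beta=\nu u$ and $z=x^\top\beta$. Give the source errors the conditional distribution function
$$F(y\mid x)=\begin{cases}F_\circ(y+z)-\{F_\circ(z)-\tau\}\,\omega(y),&|z|\le c_3h,\\ F_\circ(y),&|z|>c_3h.\end{cases}$$
The reference law $P_\circ$ is the same model with $\beta=0$.

*Membership in $\mathcal P$.* Clearly $F(0\mid x)=\tau$. For $|z|\le c_3h$,
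$$|\{F_\circ(z)-\tau\}\,\omega'(y)|\le c_3(1+2|y|)e^{-y^2}\le Cc_3f_\circ(y+z).$$
For small $c_3$, the derivative $f(\cdot\mid x)$ is therefore a positive density, and it lies within $Cc_3$ of $f_\circ$ in supremum norm.

We have $\|\omega^{(j)}\|_\infty\le C_jh^{-j}$ for each $j$, so interpolation gives $\|\omega'\|_{(\alpha)}\le Ch^{-\alpha-1}$. Thus
$$\|f(\cdot\mid x)\|_{(\alpha)}\le\|f_\circ\|_{(\alpha)}+C|z|h^{-\alpha-1}\mathbf 1(|z|\le c_3h).$$
Since $\mathbb Ez^2=\nu^2$, the root mean square of the last term is at most $Cc_4$. Condition 1 holds.

*Reduction to independent observations.* The smallest singular value of the $p\times n_k$ sign matrix $X_k^\top$ is at least $\sqrt p-C(\sqrt{n_k}+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute (Vershynin, 2018, Theorem 4.6.1). Since $n_k\le c_2p$ and $K\le p^{c_0}$, the event
$$\mathcal E=\{\Gamma_k\succeq I/4\text{ for all }k\ge1\}$$
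has probability at least $1/2$.

Put $a=\sigma^2/4$. On $\mathcal E$, the vector $X_k\delta^{(k)}$ is distributed as an $N(0,aI)$ vector plus an independent Gaussian vector whose law does not depend on $u$. Removing the latter can only increase the divergence. It therefore suffices to bound the divergence for independent observations $z+\epsilon+N(0,a)$, each compared with $f_\circ*\phi_a$.

*Divergence.* If $|z|\le c_3h$, such an observation has density
$$(f_\circ*\phi_a)(y)-\{F_\circ(z)-\tau\}(\omega*\phi_a)'(y-z).$$
A Gaussian integral gives
$$(\omega*\phi_a)(y)=\frac1{\sqrt{1+2a}}\exp\Big\{-\frac{y^2+a/(2h^2)}{1+2a}\Big\}\cos\frac y{h(1+2a)}.$$
Because $1+2a\le3/2$,
$$|(\omega*\phi_a)'(y)|\le(h^{-1}+2|y|)\,e^{-2y^2/3}e^{-\Lambda/2}.$$
Also $(f_\circ*\phi_a)(y)\ge ce^{-(y+z_\tau)^2/2}$. The $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is at most $Cz^2h^{-2}e^{-\Lambda}$.

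If $|z|>c_3h$, the divergence is at most $z^2/2$. Using $\mathbb Ez^4\le3\nu^4$, Hoeffding's inequality and $h^2/\nu^2\ge1/(c_4h)^2\ge6\Lambda/c_4^2$, we get
$$\mathbb E\{z^2\mathbf 1(|z|>c_3h)\}\le3\nu^2\exp\{-c_3^2h^2/(4\nu^2)\}\le3\nu^2e^{-\Lambda}.$$

Finally, we add the contribution of the target and use $\nu\le c_4h$ and $Ne^{-\Lambda}\le s\log p$:
$$\mathbb E(\mathrm{KL}_u\mathbf 1_{\mathcal E})\le CN\nu^2h^{-2}e^{-\Lambda}+n_0\nu^2/2\le Cc_4^2\,s\log p .$$
For small $c_4$, Lemma 5 gives the claim.

For the uniform Hölder class in Remark 4, replace the threshold $c_3h$ by $c_3h^{\alpha+1}$, and replace $h^{\alpha+1}$ in the definition of $\nu$ by $h^{\alpha+1}/\sqrt\Lambda$. Then $\|f(\cdot\mid x)\|_{(\alpha)}\le\|f_\circ\|_{(\alpha)}+Cc_3$ for every $x$. The exponent in the tail bound is at least $c_3^2\Lambda/(4c_4^2)\ge\Lambda$, and the rest is unchanged.

**Step 3: $\mathfrak R\gtrsim\min\{\sigma^4,1/n_0,p/\sum_{k\ge1}n_k^2\}$.** In this step, replace the first covariate by the constant 1. This changes neither $\mathbb Exx^\top=I$ nor the law of $|u^\top x|$, so Condition 2 still holds.

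Fix $t$ with $|t|\le t_0$ and $G_t''(0)=f_\circ'(0)+2t\ne0$. Let $\vartheta>0$ be such that $\vartheta^2$ is a small constant times the minimum above. Then
$$(G_t*\phi_\vartheta)(0)=\tau+\tfrac12\vartheta G_t''(0)+O(\vartheta^2).$$
The density of $G_t*\phi_\vartheta$ is bounded above, and bounded below near zero. Its $\tau$-quantile $d$ therefore satisfies $|d|\asymp\vartheta$. Consider two models.

- In $P_1$, we have $\beta=0$ and $\theta^*=\vartheta$, and the source errors have distribution function $G_t$.
- In $P_0$, we have $\beta=(d,0,\dots,0)^\top$ and $\theta^*=0$, and the source errors have distribution function $(G_t*\phi_\vartheta)(\cdot+d)$.

Both belong to $\mathcal P$. Indeed, convolution and translation do not increase $\|\cdot\|_{(\alpha)}$, and here they change the density by $O(\sqrt\vartheta)$ uniformly.

By Lemma 6, the response vector of source $k$ is a sum of two conditionally independent vectors given $X_k$. The first has the same law in both models. The second is $N(0,I/4+\vartheta\Gamma_k)$ under $P_1$ and $N(0,(1/4+\vartheta)I)$ under $P_0$.

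For $\vartheta\le1/4$, the eigenvalues $\lambda_i$ of $\vartheta(\Gamma_k-I)/(1/4+\vartheta)$ are at least $-1/2$. The divergence for source $k$ is thus at most
$$\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2\le8\vartheta^2\|\Gamma_k-I\|_F^2 .$$
The diagonal entries of $\Gamma_k$ equal one, and each other entry has second moment $1/p$. Hence
$$\mathrm{KL}(P_1\|P_0)\le\frac{8\vartheta^2}p\sum_{k\ge1}n_k^2+\frac{n_0d^2}2\le\frac12 .$$
Pinsker's inequality and Le Cam's two-point bound give $\mathfrak R\gtrsim d^2\asymp\vartheta^2$. $\square$

### B.3 Proof of Proposition 1

Take $\theta^*=\sigma^2$ and $\beta=\nu u$, with $u\in\mathcal U$ and $\nu=c\min\{\sigma^2,\sqrt{s\log p/n_0}\}$. Put $U=x^\top u$. Give the source errors the conditional distribution function $G_{t\,\mathrm{sign}(U)}$, where $t$ is chosen below.

For every function $g$, the vector $\mathbb E\,xg(U)$ vanishes off the support of $u$ and is constant on it. The left side of (5) at $w=0$ is therefore parallel to $u$. Its inner product with $u$, divided by $n_0+N$, has the form $a_0+ta_1$.

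The term $a_0$ comes from $F_\circ$. Since $\mathbb EU=0$, $\mathbb EU^2=1$ and $f_\circ\le1$, we have $|a_0|\le\nu$. With $Z$ an independent standard normal variable,
$$a_1=\frac N{n_0+N}\,\mathbb E\{|U|\,\Omega(\sigma Z-\nu U-hV)\}.$$

From $\mathbb EU^4\le3$ we get $\mathbb E\{U^2\mathbf 1(|U|\le2)\}\ge1/4$, and so $\mathbb E\{|U|\mathbf 1(|U|\le2)\}\ge1/8$. Choose $v_0$ with $\mathbb P(|V|\le v_0)\ge1/2$. For $|y|\le2+v_0$,
$$\mathbb E\,\Omega(\sigma Z+y)\ge e^{-(3+v_0)^2}\,\mathbb E\{(\sigma Z+y)^2\mathbf 1(|Z|\le1)\}\gtrsim\sigma^2 .$$
Since $\Omega\ge0$ and $N\ge n_0$, it follows that $a_1\gtrsim\sigma^2$.

Set $t=-a_0/a_1$. If the constant in $\nu$ is small, then $|t|\le t_0$. By Lemma 6, the model belongs to $\mathcal P$ and its errors have the stated Gaussian component. By construction, $w=0$ solves (5). The solution is unique because all error densities are positive, which makes the left side of (5) strictly monotone in $w$.

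Thus $w_h=0$ for every $u\in\mathcal U$, and it carries no information about $u$. The target sample has expected divergence $n_0\nu^2/2\le c^2s\log p/2$ from the model with $\beta=0$. Lemma 5, applied to the target sample, completes the proof. $\square$
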